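# Rank Growth in Low-Rank Krylov Subspace Methods for Parametrized Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the ranks that occur when positive definite systems $A(\alpha)x(\alpha)=b(\alpha)$, affine in a fixed number $p$ of parameters, are solved simultaneously by an iteration with low-rank truncation. Let $\kappa$ bound the condition number. For the truncated CG method of Kressner and Tobler, with tolerances at most $\varepsilon\le\kappa^{-C_0(p)}$ and sufficiently fine parameter grids, we construct systems with a rank-one solution on which the $j$th search direction has rank at least $cj^p$, for $j$ up to order $\sqrt\kappa\log(1/\varepsilon)$. Under SVD truncation, no faster growth is possible. The resulting work is at least of order $\kappa^{(p+1)/2}$. In contrast, we prove that the SVD-truncated Richardson method with unit step keeps polylogarithmic ranks, so that it is asymptotically cheaper than CG on these systems when $p\ge2$. Finally, we give an SVD-truncated momentum method with $O(\log\kappa)$ memory terms that needs $O(\sqrt\kappa\log(1/\varepsilon))$ iterations and keeps polylogarithmic ranks throughout.

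## 1 Introduction

Consider the family of linear systems

$$A(\alpha)x(\alpha)=b(\alpha),\qquad A(\alpha)=A_0+\sum_{\mu=1}^p\alpha_\mu A_\mu,\qquad \alpha\in\Omega=[-1,1]^p, \tag{1}$$

with symmetric $A_\mu\in\mathbb R^{n\times n}$ and an affine right-hand side $b\not\equiv0$. We assume that

$$\kappa^{-1}I\preceq A(\alpha)\preceq I\quad\text{for }\alpha\in\Omega,\qquad \kappa\ge16. \tag{2}$$

Each parameter is sampled at $m\ge2$ equidistant points including $\pm1$. The sampled solutions and right-hand sides form matrices $X,B\in\mathbb R^{n\times m^p}$, and (1) becomes a matrix equation $\mathcal A(X)=B$.

Kressner and Tobler [8] proved that $X$ has good low-rank approximations and proposed to compute them by Richardson or CG iterations whose iterates are truncated to low rank. The cost of such a method depends on the ranks of all iterates, and the approximation theory in [8] does not control these. We define the *work* as the sum of the ranks of all matrices to which coefficient matrices are applied. Up to a factor depending on $p$, this counts the matrix-vector products in the implementation described in [8].

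This paper asks whether the rank bounds for the solution extend to the iterates. They do for the Richardson method, and they fail for CG by the largest possible margin. With $0<\varepsilon\le1/\kappa$ the target accuracy and $L=\log(1/\varepsilon)$, we prove the following.

| Method | Iterations | Ranks | Work |
|---|---|---|---|
| Richardson (Theorem 2.2) | $O(\kappa L)$ | $O(L^p\log^p\kappa)$ | $O(\kappa L^{p+1}\log^p\kappa)$ |
| CG (Theorem 3.5) | $\ge c\sqrt\kappa L$ | reach $c(\sqrt\kappa L)^p$ | $\ge c(\sqrt\kappa L)^{p+1}$ |
| Algorithm 1 (Theorem 4.4) | $O(\sqrt\kappa L)$ | $O(L^p\log^{2p+1}\kappa)$ | $O(\sqrt\kappa L^{p+1}\log^{2p+1}\kappa)$ |

Throughout, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $p$. The upper bounds hold for all systems (1)–(2), with truncation by the matrix SVD. The lower bound holds for an explicit example, for $\varepsilon\le\kappa^{-C_0(p)}$ and sufficiently large $m$. It allows any truncation of relative accuracy $\varepsilon$, and so includes hierarchical Tucker truncation.

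**Existing approaches** Intermediate rank growth in low-rank iterations has often been observed, see [3, 7, 13, 14]. Simoncini and Hao [14] analyse the effect of truncation on CG for matrix equations. Palitta and Kürschner [13] study how to truncate without losing convergence. For Lyapunov equations, Lungová and Plešinger [10] bound the ranks of the CG iterates by the dimension of a Krylov subspace and report an experiment that attains the bound. We know of no earlier proof that truncated CG must produce ranks growing like a power of $\kappa$.

Rank bounds for all iterates were obtained by Bachmayr and Dahmen [1] and by Bachmayr and Schneider [2]. Their bounds adapt to the individual solution, which ours do not. However, their methods are based on Richardson iteration and do not attain the $\sqrt\kappa$ rate.

Our stability argument for CG is in the spirit of Knizhnerman [6] and of Chen and Trogdon [4]. The latter prove forward stability of the Lanczos method for regular spectral measures. Algorithm 1 extends Nesterov's method [11] and is analysed by frequency-domain inequalities, as in [9]. The use of geometrically spaced relaxation rates to obtain a nearly constant phase comes from fractional control [12].

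**Outline** Section 2 shows that SVD truncation respects analyticity in $\alpha$ and treats the Richardson method. Section 3 contains the lower bound for CG. The accelerated method is developed in Section 4.

## 2 Truncation and analyticity

We write $\|Y\|=m^{-p/2}\|Y\|_F$ for matrices of samples, with inner product $\langle\cdot,\cdot\rangle$. The operator $\mathcal A$ is symmetric with spectrum in $[1/\kappa,1]$. In particular, $\|B\|\le\|X\|$.

The SVD truncation $\mathcal T(Y)$ is the shortest partial sum of the SVD that meets a given tolerance. It has the form

$$\mathcal T(Y)=\Pi Y \tag{3}$$

with a real orthogonal projector $\Pi$, which acts in the same way on every column. Once an iteration has been run, we may freeze its projectors and scalars and repeat the recursion for any $\alpha\in\mathbb C^p$. Every iterate then consists of the samples of a vector polynomial in $\alpha$. We will bound ranks by bounding these polynomials on a complex domain.

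### 2.1 Singular value decay

Set $\tau=1/(2\kappa)$. For $\sigma\in\{-1,1\}^p$, define

$$A^\sigma=A\big((1+\tau)\sigma\big),\qquad \theta_\sigma(\alpha)=\prod_{\mu=1}^p\frac12\Big(1+\frac{\sigma_\mu\alpha_\mu}{1+\tau}\Big).$$

Multilinear interpolation reproduces affine functions, and $A^\sigma=(1+\tau)A(\sigma)-\tau A(0)$. Hence

$$A(\alpha)=\sum_\sigma\theta_\sigma(\alpha)A^\sigma,\qquad \sum_\sigma\theta_\sigma(\alpha)=1,\qquad \tau I\preceq A^\sigma\preceq(1+\tau)I. \tag{4}$$

For $0<\psi\le1/20$, let $\mathcal D_\psi$ be the rhombus of all $z\in\mathbb C$ with $|\arg(1+\tau\pm z)|<\psi/p$ for both signs. On $\mathcal D_\psi^p$,

$$|\arg\theta_\sigma|\le\psi,\qquad \sum_\sigma|\theta_\sigma|\le\frac1{\cos\psi},\qquad \|b(\alpha)\|_2\le C\|B\|. \tag{5}$$

The last bound holds because $1,\alpha_1,\dots,\alpha_p$ are orthogonal on the grid and have mean squares at least $1/3$.

**Lemma 2.1.** *Let $y$ be a vector polynomial with real coefficients and $\|y\|_2\le H$ on $\mathcal D_\psi^p$. Then its matrix of samples is within $\delta$ of a matrix of rank at most $\big(C\psi^{-1}\log\kappa\,\log(2+H/\delta)\big)^p$.*

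*Proof.* For $t\in[-1,1]$, the open disc about $t$ of radius $\varrho(t)=(1+\tau-|t|)\sin(\psi/p)$ lies in $\mathcal D_\psi$. Choosing $1+\tau-|t_i|$ in geometric progression, we partition $[-1,1]$ into $J\le C\psi^{-1}\log\kappa$ intervals, each within distance $\varrho(t_i)/2$ of its point $t_i$.

On each product of such intervals, replace $y$ by its Taylor polynomial of degree less than $N$ in each variable. By Cauchy's estimates, the error is at most $p2^p2^{-N}H$. The piecewise polynomial is a combination of $(JN)^p$ scalar functions with vector coefficients. Take $N=\lceil C\log(2+H/\delta)\rceil$. □

### 2.2 Richardson method

The next theorem concerns [8, Algorithm 1] with step size $1$ and identity preconditioner.

**Theorem 2.2.** *Assume (2) and $\varepsilon\le1/\kappa$. Let $X_0=0$ and $X_{k+1}=\mathcal T(X_k+B-\mathcal A(X_k))$, with SVD truncation of relative accuracy $\varepsilon/(4\kappa)$. For $K=\lceil\kappa\log(2/\varepsilon)\rceil$,*

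$$\|X_K-X\|\le\varepsilon\|X\|,\qquad \max_{k\le K}\operatorname{rank}X_k\le(CL\log\kappa)^p.$$

*Proof.* Let $e_k=\|X_k-X\|/\|X\|$. If $e_k\le1$, then $e_{k+1}\le(1-1/\kappa)e_k+\varepsilon/(2\kappa)$. Thus $e_k\le1$ for all $k$, and $e_K\le\varepsilon$. Moreover, each matrix passed to $\mathcal T$ has norm at least $\|X\|/\kappa$. The absolute truncation tolerance is therefore at least $\varepsilon\|B\|/(4\kappa^2)$.

Take $\psi=1/20$, $\alpha\in\mathcal D_\psi^p$ and $u\in\mathbb C^n$. By (4), (5) and the Cauchy–Schwarz inequality,

$$\|A(\alpha)u\|_2^2\le\frac1{\cos\psi}\sum_\sigma|\theta_\sigma|\,\|A^\sigma u\|_2^2\le\frac{1+\tau}{\cos^2\psi}\operatorname{Re}u^*A(\alpha)u\le2\operatorname{Re}u^*A(\alpha)u.$$

Hence $\|I-A(\alpha)\|_2\le1$. By (3), the iterates are the samples of

$$x_{k+1}(\alpha)=\Pi_k\big((I-A(\alpha))x_k(\alpha)+b(\alpha)\big).$$

For $k<K$, the polynomial in parentheses is bounded by $CK\|B\|$ on $\mathcal D_\psi^p$. Lemma 2.1 gives the rank bound. □

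**Remark 2.3.** A preconditioner $I\otimes M$ is covered, here and in Section 4, by running the method and its truncations on $M^{-1/2}A(\alpha)M^{-1/2}$. To obtain a relative residual of $\varepsilon$, replace $\varepsilon$ by $\varepsilon/\kappa$. This at most doubles $L$.

## 3 A lower bound for the CG method

We consider [8, Algorithm 2] without its optional truncations. Starting from $X_0=0$ and $R_0=P_0=B$, it computes

$$\begin{aligned}
\hat\omega_j&=\frac{\langle R_j,P_j\rangle}{\langle P_j,\mathcal A(P_j)\rangle},& X_{j+1}&=\mathcal T(X_j+\hat\omega_jP_j),\qquad R_{j+1}=B-\mathcal A(X_{j+1}),\\
\hat\beta_j&=-\frac{\langle R_{j+1},\mathcal A(P_j)\rangle}{\langle P_j,\mathcal A(P_j)\rangle},& P_{j+1}&=\mathcal T(R_{j+1}+\hat\beta_jP_j).
\end{aligned} \tag{6}$$

With SVD truncation, (3) shows that $P_j$ samples a polynomial of total degree at most $j+1$. Therefore

$$\operatorname{rank}P_j\le\binom{j+1+p}{p}. \tag{7}$$

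We will show that (7) is sharp up to a constant. In the rest of this section, $\mathcal T$ may be any map with

$$\|\mathcal T(Y)-Y\|\le\varepsilon\|Y\|. \tag{8}$$

### 3.1 The example

**Example 3.1.** *Let $\lambda^{(1)},\dots,\lambda^{(n)}$ be the points of $m^{-1}\mathbb Z^p$ in $\Lambda=\{\lambda\in\mathbb R^p:\|\lambda\|_1\le1\}$. For $\nu\in\{0,1\}$, set*

$$z(t)=\frac{1+t}2+\frac{1-t}{2\kappa},\qquad A(\alpha)=\operatorname{diag}\big(z(\alpha\cdot\lambda^{(i)})\big),\qquad b(\alpha)=n^{-1/2}A(\alpha)^\nu[1,\dots,1]^T.$$

*Then (2) holds. For $\nu=0$ the right-hand side is constant. For $\nu=1$ the solution is constant, so $X$ has rank one.*

Since $A(0)$ is a multiple of $I$, iteration (6) is already the mean-preconditioned method. No positive definite preconditioner $I\otimes M$ reduces the condition number below $\kappa$, because the diagonal entry for $\lambda=(1,0,\dots,0)$ takes both values $1$ and $1/\kappa$ on the grid.

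Let $\mathbb E_m$ denote the average over all pairs $(\alpha,\lambda^{(i)})$ with $\alpha$ in the grid. As $m\to\infty$, it converges on continuous functions to the uniform average $\mathbb E$ over $\Omega\times\Lambda$. Inside these averages, functions of $t$ are evaluated at $t=\alpha\cdot\lambda$. Set $q=p+2$ and, for a polynomial $f(t)$,

$$\tilde f(\phi)=f(\cos\phi)\sin^{2q}\phi.$$

**Lemma 3.2.** *Let $N\ge1$. For sufficiently large $m$, all real polynomials $f$ of degree at most $N$ satisfy*

$$\|\tilde f\|_{L^2(0,\pi)}^2\le C\,\mathbb E_m[z^3f^2],\qquad \max_{[-1,1]}|f|^2\le CN^{C}\,\mathbb E_m[z^3f^2].$$

*Proof.* Let $|t|<1$ and $u=1-|t|$. The conditions

$$1-u/2<\lambda_1<1-u/4,\qquad |\lambda_\mu|<u/(4p)\quad(\mu\ge2)$$

define a subset of $\Lambda$ of probability at least $cu^p$. Given such a $\lambda$ and any $\alpha_2,\dots,\alpha_p$, the density of $\alpha\cdot\lambda$ at $t$ is $1/(2\lambda_1)\ge1/2$. Its unconditional density is therefore at least $c(1-t^2)^p$. Since $z(t)\ge(1-t^2)/4$,

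$$\mathbb E[z^3f^2]\ge c\int_0^\pi f(\cos\phi)^2\sin^{2p+7}\phi\,\mathrm d\phi\ge c\|\tilde f\|_{L^2}^2.$$

The polynomials form a finite-dimensional space, so this bound passes to $\mathbb E_m$ for large $m$ with a loss of a factor $2$.

Next, $\tilde f$ is a cosine polynomial of degree at most $N+2q$, so $\max|\tilde f|\le C\sqrt N\|\tilde f\|_{L^2}$. By Markov's inequality, $|f(t)|\ge\frac12\max|f|$ at some $t$ with $1-t^2\ge1/(2N^2)$. This proves the second bound. □

### 3.2 Effect of the truncations

For polynomials in $z$, define $(f,g)=\langle f(\mathcal A)B,g(\mathcal A)B\rangle=\mathbb E_m[z^{2\nu}fg]$, with norm $\|f\|$. Let $\|f\|_\infty$ be the maximum norm on $[1/\kappa,1]$. Exact CG has residuals $\rho_j(\mathcal A)B$ and directions $\pi_j(\mathcal A)B$, where $\rho_0=\pi_0=1$ and

$$\begin{pmatrix}\rho_{j+1}\\ \pi_{j+1}\end{pmatrix}=M_j(z)\begin{pmatrix}\rho_j\\ \pi_j\end{pmatrix},\qquad M_j(z)=\begin{pmatrix}1&-\omega_jz\\1&\beta_j-\omega_jz\end{pmatrix}. \tag{9}$$

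Both $\rho_j$ and $z\pi_j$ are orthogonal to all polynomials of degree less than $j$. With $\xi_j=(z\pi_j,\pi_j)$, we have $\omega_j=\|\rho_j\|^2/\xi_j$ and $\beta_j=\|\rho_{j+1}\|^2/\|\rho_j\|^2$.

In general, small perturbations can change the CG iterates completely. The next lemma excludes this for our example.

**Lemma 3.3.** *There are $c_0,C_0>0$, depending only on $p$, with the following property. Let $\varepsilon\le\kappa^{-C_0}$, let $K=\lfloor c_0\sqrt\kappa L\rfloor$, and let $m$ be sufficiently large. Apply (6) with (8) to Example 3.1. Then the first $K$ steps are well defined, and $\|R_j\|>\varepsilon\|B\|$ for $j<K$. Moreover, for $j<K$, both $Y=P_j$ and $Y=(X_{j+1}-X_j)/\hat\omega_j$ satisfy*

$$\|Y-\pi_j(\mathcal A)B\|\le\sqrt{\varepsilon\,\xi_j}. \tag{10}$$

*Proof.* Let $\Gamma=\kappa e^{K/\sqrt\kappa}$, so that $\Gamma\ge\max\{16,K\}$. Write $u\lesssim v$ if $u\le\Gamma^Cv$, with $C$ depending only on $p$. We have $\Gamma\le\varepsilon^{-c_0-1/C_0}$. Only finitely many exponents $C$ occur below, and we choose $c_0$ and $1/C_0$ so small that $\Gamma^C\le\varepsilon^{-1/8}$ for all of them.

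*Step 1: the exact quantities.* Lemma 3.2 gives $\|f\|\le\|f\|_\infty\lesssim\|f\|$ for degrees up to $K+2$. The optimality of CG gives $\|\rho_j\|\le\sqrt\kappa$. Since $\rho_j(0)=1$, the extremal property of Chebyshev polynomials gives

$$\|\rho_j\|_\infty\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^j\ge e^{-3j/\sqrt\kappa}.$$

From $(\pi_j,\rho_j)=\|\rho_j\|^2$ and $(z\pi_j,\rho_j)=\xi_j$, we obtain $\|\rho_j\|\le\|\pi_j\|\le\sqrt\kappa\|\rho_j\|$. Thus, for $j\le K$, the numbers $\|\rho_j\|,\|\pi_j\|,\xi_j,\omega_j,\beta_j$ and their reciprocals are all $\lesssim1$.

*Step 2: products of the $M_j$.* Define

$$(Df)(z)=\Big(\frac{f(z)-f(\cdot)}{z-\cdot},\,1\Big),\qquad\text{so that}\quad D(zf)=zDf+(f,1).$$

Because $(\rho_{j+1},1)=0$, the pair $\big(D\rho_j,\,z^{-1}D(z\pi_j)\big)$ also solves (9). Its initial value is $(0,\|B\|^2/z)$.

Let $\Phi_j(z)$ have these two solutions as columns. By Step 1 and Markov's inequality, its entries are $\lesssim1$ in modulus on $[1/\kappa,1]$. Since $\det M_j=\beta_j$, we have $\det\Phi_j=\|\rho_j\|^2/z$. Therefore

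$$\|M_{k-1}(z)\cdots M_j(z)\|_2=\|\Phi_k(z)\Phi_j(z)^{-1}\|_2\lesssim1,\qquad j\le k\le K. \tag{11}$$

*Step 3: propagation of errors.* Set $\Delta=\varepsilon^{3/4}$ and let $k<K$. Assume inductively that

$$|\hat\omega_j-\omega_j|+|\hat\beta_j-\beta_j|\le\Delta\qquad\text{for }j<k. \tag{12}$$

Let $\hat M_j,\hat\rho_j,\hat\pi_j$ be given by (9) with the computed scalars. By (11), variation of constants and the smallness of $\Delta$, products of consecutive $\hat M_j$ are also $\lesssim1$.

Denote the truncation errors in $X_{j+1}$ and $P_{j+1}$ by $E_j$ and $F_j$. As $X_j=\mathcal A^{-1}(B-R_j)$, their norms are $\lesssim\varepsilon(1+\|R_j\|+\|P_j\|)$. The pair $(R_j,P_j)$ obeys the recurrence with $\hat M_j(\mathcal A)$, up to the error $(-\mathcal A(E_j),\,F_j-\mathcal A(E_j))$. Variation of constants first gives $\|R_j\|+\|P_j\|\lesssim1$ and then, for $j\le k$,

$$\begin{aligned}\|\hat\rho_j-\rho_j\|_\infty+\|\hat\pi_j-\pi_j\|_\infty&\lesssim\Delta,\\ \|R_j-\hat\rho_j(\mathcal A)B\|+\|P_j-\hat\pi_j(\mathcal A)B\|&\lesssim\varepsilon.\end{aligned} \tag{13}$$

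In particular, $P_k\ne0$ and $\|R_k\|>\varepsilon\|B\|$. Inserting (13) into (6) gives $|\hat\omega_k-\omega_k|\lesssim\Delta$ and then $|\hat\beta_k-\beta_k|\lesssim\Delta$. Hence (13) also holds for $j=k+1$, with a larger exponent that does not depend on $k$.

*Step 4: closing the induction.* For $j\le k$, the formulas (6) imply

$$\langle R_{j+1},P_j\rangle=-\langle\mathcal A(E_j),P_j\rangle,\qquad\langle P_{j+1},\mathcal A(P_j)\rangle=\langle F_j,\mathcal A(P_j)\rangle.$$

By (13), it follows that $|(\hat\rho_{j+1},\hat\pi_j)|+|(z\hat\pi_{j+1},\hat\pi_j)|\lesssim\varepsilon$. Both $\rho_{j+1}$ and $z\pi_{j+1}$ are orthogonal to $\hat\pi_j-\pi_j$. Replacing $\hat\pi_j$ by $\pi_j$ therefore changes these inner products only by $\lesssim\Delta^2\le\varepsilon$. Thus

$$|(\hat\rho_{j+1},\pi_j)|+|(z\hat\pi_{j+1},\pi_j)|\lesssim\varepsilon. \tag{14}$$

By (9), $\rho_j$ and $\pi_j$ have leading coefficient $\prod_{i<j}(-\omega_i)$, and the zeros of $\pi_j$ sum to $S_j=\sum_{i<j}(1+\beta_i)/\omega_i$. The same holds with hats. Put $r_j=\prod_{i<j}\hat\omega_i/\omega_i$. The polynomials

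$$(\hat\rho_{j+1}-\rho_{j+1})/z\qquad\text{and}\qquad\hat\pi_{j+1}-r_{j+1}\pi_{j+1}$$

have degree at most $j$. Only their coefficients of $z^j$ contribute to the inner product with $z\pi_j$, which gives

$$(\hat\rho_{j+1},\pi_j)=(1-r_{j+1})\,\omega_j\xi_j,\qquad (z\hat\pi_{j+1},\pi_j)=r_{j+1}(\hat S_{j+1}-S_{j+1})\,\omega_j\xi_j.$$

By (14), $|r_j-1|+|\hat S_j-S_j|\lesssim\varepsilon$ for $j\le k+1$. Comparing the indices $k$ and $k+1$ yields $|\hat\omega_k-\omega_k|+|\hat\beta_k-\beta_k|\lesssim\varepsilon$. This proves (12) for $j=k$.

Finally, (10) follows from (13), Step 1 and $X_{j+1}-X_j=\hat\omega_jP_j+E_j$. □

### 3.3 Ranks of the iterates

We use the following theorem of Hörmander [5]. Let $a\in C_c^\infty(\mathbb R^p\times\mathbb R^p)$, and let $\Psi$ be real and smooth near $\operatorname{supp}a$, with $\det\partial_\alpha\partial_\lambda\Psi\ne0$ there. Then the integral operator with kernel $ae^{\pm iN\Psi}$ has norm $O(N^{-p/2})$ on $L^2(\mathbb R^p)$, with a constant depending on $a$ and $\Psi$.

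**Lemma 3.4.** *In Example 3.1, let $K\ge1$, let $m$ be sufficiently large, and let $\varepsilon$ be below a constant depending on $p$. If $1\le j\le K$ and $Y$ satisfies (10), then $\operatorname{rank}Y\ge cj^p$.*

*Proof.* We construct a matrix that is correlated with $Y$ and has small spectral norm.

Let $f_j(t)=\xi_j^{-1/2}z(t)^\nu\pi_j(z(t))$. Then $\mathbb E_m[zf_j^2]=1$, and Lemma 3.2 gives $\|\tilde f_j\|_{L^2}\le C$.

Among polynomials of degree $j$ with the same leading coefficient, $\pi_j$ minimizes $(z\pi,\pi)$. Comparison with the Chebyshev polynomial $T_j(t)$ shows that the leading coefficient of $\xi_j^{-1/2}\pi_j(z(t))$ is at least $2^{j-1}$ in modulus. Also, $z'(t)\ge1/4$. Hence, for $N=j+\nu+2q$, the coefficient of $\cos N\phi$ in $\tilde f_j$ has modulus at least $2^{-2q-3}$.

Choose $\zeta\in C_c^\infty(0,\pi)$ sufficiently close to $1$ in $L^2$, and set $w(\cos\phi)=\zeta(\phi)\sin^{2q-1}\phi$. Then

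$$\Big|\int_{-1}^1f_jT_Nw\,\mathrm dt\Big|=\Big|\int_0^\pi\tilde f_j(\phi)\cos(N\phi)\zeta(\phi)\,\mathrm d\phi\Big|\ge c, \tag{15}$$

where $w\in C_c^\infty(-1,1)$ depends only on $p$.

Every $t\in(-1,1)$ is the value of $\alpha\cdot\lambda$ at an interior point of $\Omega\times\Lambda$ where the gradient is nonzero. Using $t$ as a local coordinate and a partition of unity on $\operatorname{supp}w$, we obtain a smooth function $a$, compactly supported in the interior of $\Omega\times\Lambda$, such that

$$\mathbb E[a\,g]=\int_{-1}^1gw\,\mathrm dt\qquad\text{for all continuous }g(t).$$

This function also depends only on $p$. Let $\Omega'$ be the projection of its support to $\Omega$. Then $z(\alpha\cdot\lambda)\ge c$ on $\Omega'\times\Lambda$.

Let $W$ and $F$ be the $n\times m^p$ matrices with entries

$$(nm^p)^{-1/2}\,a(\alpha,\lambda^{(i)})\,T_N(\alpha\cdot\lambda^{(i)})\qquad\text{and}\qquad(nm^p)^{-1/2}\,\mathbf 1_{\Omega'}(\alpha)\,f_j(\alpha\cdot\lambda^{(i)}),$$

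respectively. Both have Frobenius norm at most $C$. For fixed $K$, the $f_j$ lie in a bounded set of polynomials that is independent of $m$. Thus (15) gives $|\operatorname{trace}(F^TW)|=|\mathbb E_m[af_jT_N]|\ge c$ for large $m$.

As $m\to\infty$, $\|W\|_2$ converges to the norm of the integral operator with kernel $a\cos(N\Psi)$, taken with respect to the uniform probability measures. Here $\Psi=\arccos(\alpha\cdot\lambda)$, and

$$\det\partial_\alpha\partial_\lambda\Psi=(-1)^p\big(1-(\alpha\cdot\lambda)^2\big)^{-(p+2)/2}\ne0.$$

By Hörmander's theorem, $\|W\|_2\le Cj^{-p/2}$ for large $m$.

Let $\hat F$ be $(m^p\xi_j)^{-1/2}Y$ with the columns outside $\Omega'$ set to zero. By (10), $\|\hat F-F\|_F\le\sqrt\varepsilon$. For small $\varepsilon$, we conclude that

$$c\le|\operatorname{trace}(\hat F^TW)|\le\sqrt{\operatorname{rank}\hat F}\;\|\hat F\|_F\|W\|_2\le Cj^{-p/2}\sqrt{\operatorname{rank}Y}.\qquad\square$$

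**Theorem 3.5.** *For every $p\ge1$ there are $c,c_0,C_0>0$ such that the following holds. Let $\kappa\ge16$, $\varepsilon\le\kappa^{-C_0}$ and $m\ge m_0(p,\kappa,\varepsilon)$. Apply (6) to Example 3.1, with any truncation satisfying (8) and a relative residual tolerance of at most $\varepsilon$. Then the method takes at least $K=\lfloor c_0\sqrt\kappa L\rfloor$ steps, and*

$$\operatorname{rank}P_j\ge cj^p,\qquad \operatorname{rank}X_j+\operatorname{rank}X_{j+1}\ge cj^p\qquad(1\le j<K).$$

*Its work is at least $c(\sqrt\kappa L)^{p+1}$.*

*Proof.* Increase $C_0$ so that $K\ge2$ and Lemma 3.4 applies. Combine Lemmas 3.3 and 3.4, and sum the ranks of the $P_j$. □

**Remark 3.6.** The matrix rank is the rank at the spatial leaf of every hierarchical Tucker tree, and it is a lower bound for the CP rank. No choice of dimension tree avoids Theorem 3.5. Under its assumptions, a rank cap below $c(K-1)^p$ forces a violation of (8).

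Take $\varepsilon=\kappa^{-C_0}$, and run both methods on Example 3.1 with SVD truncation of relative accuracy $\varepsilon/(4\kappa)$. By Theorems 2.2 and 3.5, the ratio of the work of CG to that of Richardson is at least $c\,\kappa^{(p-1)/2}/\log^p\kappa$. It tends to infinity with $\kappa$ for every $p\ge2$.

## 4 Acceleration with small ranks

We now construct an accelerated iteration that stays bounded on a complex domain, whichever projectors the truncations select. It differs from Nesterov's method in two ways. It contains $O(\log\kappa)$ weak damping terms. It also keeps one copy of its memory for each matrix $A^\sigma$, and truncates that copy in the inner product $\langle u,v\rangle_\sigma=v^*A^\sigma u$.

### 4.1 Algorithm

Set $h=1/32$ and $\gamma=\sqrt{h/\kappa}$. Let $d$ be the integer with $\gamma/8<2^{-d}\le\gamma/4$. Define

$$s_0=0,\quad a_0=\frac12,\qquad s_l=2^{-l},\quad a_l=\frac1{4d}\quad(1\le l\le d),$$

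$$q_l=\frac{1-s_l}{1+s_l},\qquad \varpi_l=\frac{2a_l}{(1+s_l)^2}\quad(0\le l\le d).$$

In particular, $q_0=\varpi_0=1$ and $\sum_l\varpi_l\le3/2$.

Let $\Theta_\sigma$ be the diagonal matrix of the samples of $\theta_\sigma$, so that $\mathcal A(Y)=\sum_\sigma A^\sigma Y\Theta_\sigma$. In this section, $\mathcal T$ is SVD truncation with absolute tolerance $\delta\|B\|$, and

$$\mathcal T_\sigma(Y)=(A^\sigma)^{-1/2}\,\mathcal T\big((A^\sigma)^{1/2}Y\big).$$

Thus $\mathcal T_\sigma$ multiplies $Y$ by a projector that is orthogonal for $\langle\cdot,\cdot\rangle_\sigma$. No matrix square root has to be computed. For $Y=UW^T$ with orthonormal $U$, a Cholesky factor of $U^TA^\sigma U$ suffices.

---

**Algorithm 1** Truncated momentum method with memory

**Input:** $A^\sigma$, $\Theta_\sigma$ and $B$, number of steps $K$, tolerance $\delta$.
**Output:** Approximation $\tilde X$ to $X$.

Set $V_{-1}=0$ and $Z_0^{\sigma,l}=0$ for all $\sigma$ and $0\le l\le d$. For $k=0,\dots,K-1$:

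1. $Y_k^\sigma=V_{k-1}+\sum_{l=0}^d\varpi_lZ_k^{\sigma,l}$ for all $\sigma$.
2. $V_k=\mathcal T\big((1-\gamma)V_{k-1}+hB-h\sum_\sigma A^\sigma Y_k^\sigma\Theta_\sigma\big)$.
3. $[Z_{k+1}^{\sigma,0},\dots,Z_{k+1}^{\sigma,d}]=\mathcal T_\sigma\big([q_0Z_k^{\sigma,0}+V_k,\dots,q_dZ_k^{\sigma,d}+V_k]\big)$ for all $\sigma$.

Return $\tilde X=Z_K^{\sigma,0}$ for any $\sigma$.

---

The memory has the kernel $g_j=\sum_l\varpi_lq_l^{j-1}$ for $j\ge1$. A direct calculation gives its generating function:

$$G(w)=\sum_l\frac{\varpi_lw}{1-q_lw}=F(s)-F(1),\qquad F(s)=\sum_{l=0}^d\frac{a_l}{s+s_l},\qquad s=\frac{1-w}{1+w}.$$

Note that $0<F(1)\le3/4$. From now on, $\psi=1/(20d)$ and $\eta=10^{-4}$.

**Lemma 4.1.**

*(a) If $|w|=1-\gamma$ and $|\phi|\le\psi$, then $\operatorname{Re}\big(e^{i\phi}G(w)\big)\ge-4/5$.*

*(b) For $z\in[1/\kappa,1]$, let $\chi(w)=1-(1-\gamma)w+hz\,(w+G(w))$. Then $(1-w)\chi(w)$ is holomorphic and has modulus at least $c\gamma^2$ on $|w|\le1+\eta\gamma$.*

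*Proof.* (a) Here $\operatorname{Re}s>0$ and $|s|\ge\gamma/2$. Every term of $F$ has positive real part, and $|F(s)|\le3/(4|s|)$.

If $|s|\le1$, choose $l\ge1$ with $s_l\le|s|\le2s_l$. Then

$$\operatorname{Re}F\ge\frac{a_ls_l}{(|s|+s_l)^2}\ge\frac1{18d|s|},\qquad\text{so}\qquad \operatorname{Re}(e^{i\phi}F)\ge\frac{\cos\psi}{18d|s|}-\frac{3\psi}{4|s|}\ge0.$$

If $|s|>1$, then $\operatorname{Re}(e^{i\phi}F)\ge-\psi\ge-1/20$. In both cases, subtracting $F(1)\cos\phi\le3/4$ proves (a).

(b) For $l\ge1$, the pole $1/q_l$ exceeds $1+\gamma/4$, which proves holomorphy. If $\operatorname{Re}w\le0$, then $|1-w|\ge1$ and $|\chi|\ge1-3h$.

Now let $\operatorname{Re}w>0$ and $w\ne1$. Then $|s|\le|1-w|\le3|s|$ and

$$\operatorname{Re}s=\frac{1-|w|^2}{|1+w|^2}\ge-3\eta\gamma\ge-\frac{s_l}2\qquad(l\ge1).$$

It follows that $|s+s_l|\ge|s|$ and $\operatorname{Re}(s+s_l)>0$ for $l\ge1$. Therefore

$$|sF(s)|\ge\frac14,\qquad \operatorname{Re}F(s)\ge-\frac{3\eta\gamma}{2|s|^2}.$$

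Put $y=hz\in[\gamma^2,h]$ and write $\chi=Q+yF(s)$, where

$$Q=(1-\gamma-y)(1-w)+\gamma+y(1-F(1)).$$

Then $\operatorname{Re}Q\ge\gamma/2$ and $|Q|\le3|s|+2\sqrt y$. If $|s|^2\ge6\eta y$, we get $\operatorname{Re}\chi\ge\gamma/4$ and $|s\chi|\ge\sqrt{6\eta}\,\gamma^2/4$. Otherwise,

$$|s\chi|\ge y\big(\tfrac14-18\eta-2\sqrt{6\eta}\big)\ge\gamma^2/8.$$

The case $w=1$ follows by continuity. □

### 4.2 Stability for complex parameters

The following elementary form of unitary dilation, compare [15], shows that projections do not affect inequalities such as Lemma 4.1(a).

**Lemma 4.2.** *Let $(f_j)_{j\ge1}$ be absolutely summable, with $\operatorname{Re}\sum_jf_jw^j\ge-\beta$ for $|w|=1$. For any orthogonal projectors $\Pi_k$ and vectors $u_0,\dots,u_{K-1}$ in a complex inner product space,*

$$\operatorname{Re}\sum_{j<k}f_{k-j}\langle\Pi_k\cdots\Pi_{j+1}u_j,u_k\rangle\ge-\beta\sum_k\|u_k\|^2.$$

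*Proof.* If all $\Pi_k=I$, this follows from Parseval's identity. The inequality also holds with unitary operators $U_k$ in place of $\Pi_k$, as is seen by applying the first case to $(U_k\cdots U_1)^{-1}u_k$. Now take $U_k=\Pi_k\pm(I-\Pi_k)$ with independent uniform signs. These operators are unitary, and $U_k\cdots U_{j+1}$ has expectation $\Pi_k\cdots\Pi_{j+1}$. □

Let $\Pi_k$ be the projector that produces $V_k$ in Algorithm 1, and $\Pi_k^\sigma$ the one that produces the $Z_k^{\sigma,l}$. Then $V_k$ samples the polynomial $v_k(\alpha)$ given by $v_{-1}=0$ and

$$v_k=\Pi_k\Big((1-\gamma)v_{k-1}+hb-h\sum_\sigma\theta_\sigma A^\sigma\Big[v_{k-1}+\sum_{j<k}g_{k-j}\Pi_k^\sigma\cdots\Pi_{j+1}^\sigma v_j\Big]\Big). \tag{16}$$

**Lemma 4.3.** *For $\alpha\in\mathcal D_\psi^p$ and $k<K$, we have $\|v_k(\alpha)\|_2\le\gamma^{-3/2}(1-\gamma)^{-k}\|b(\alpha)\|_2$.*

*Proof.* Let $r=1-\gamma$. Set $u_k=r^kv_k$ for $0\le k<K$, and $u_k=0$ for all other integers $k$. Define

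$$U^2=\sum_k\|u_k\|_2^2,\qquad D^2=\sum_k\|u_k-u_{k-1}\|_2^2,$$

and define $U_\sigma,D_\sigma$ in the same way using $\langle\cdot,\cdot\rangle_\sigma$.

Take the Euclidean inner product of (16) with $r^{2k}v_k$. The outer projector drops out because $\Pi_kv_k=v_k$. Summing over $k$ and taking real parts gives

$$(1-r^2)U^2+\frac{r^2}2D^2+h\sum_\sigma\operatorname{Re}(\theta_\sigma J_\sigma)=h\operatorname{Re}\sum_kr^ku_k^*b, \tag{17}$$

where

$$J_\sigma=r\sum_k\langle u_{k-1},u_k\rangle_\sigma+\sum_{j<k}r^{k-j}g_{k-j}\langle\Pi_k^\sigma\cdots\Pi_{j+1}^\sigma u_j,u_k\rangle_\sigma.$$

The sum $\sum_k\langle u_{k-1},u_k\rangle_\sigma$ differs from $U_\sigma^2$ by at most $D_\sigma U_\sigma$. To the second sum we apply Lemmas 4.1(a) and 4.2 with $\phi=\arg\theta_\sigma$. Since $r\cos\psi-4/5\ge1/8$,

$$\operatorname{Re}(\theta_\sigma J_\sigma)\ge|\theta_\sigma|\big(\tfrac18U_\sigma^2-D_\sigma U_\sigma\big)\ge-2|\theta_\sigma|D_\sigma^2.$$

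By (4) and (5), these terms sum to at least $-4D^2$. As $4h\le r^2/2$ and $1-r^2\ge\gamma$, equation (17) implies $\gamma U^2\le\gamma^{-1/2}\|b\|_2U$. □

### 4.3 Convergence and ranks

**Theorem 4.4.** *Assume (2) and $\varepsilon\le1/\kappa$. There is $C_1$, depending only on $p$, such that Algorithm 1 with $K=\lceil C_1\sqrt\kappa L\rceil$ and $\delta=\varepsilon/(C_1K\kappa^2)$ returns $\tilde X$ with $\|\tilde X-X\|\le\varepsilon\|X\|$. In every step,*

$$\operatorname{rank}V_k\le CL^p\log^{2p}\kappa,\qquad \operatorname{rank}[Z_k^{\sigma,0},\dots,Z_k^{\sigma,d}]\le CL^p\log^{2p+1}\kappa.$$

*The work is $O(\sqrt\kappa\,L^{p+1}\log^{2p+1}\kappa)$, uniformly in $n$ and $m$.*

*Proof.* *Convergence.* Let $\bar Z_k^l=\sum_{j<k}q_l^{k-1-j}V_j$. By (4),

$$\|Z_k^{\sigma,l}-\bar Z_k^l\|\le k\sqrt{2\kappa}\,\delta\|B\|.$$

Therefore

$$V_k=(1-\gamma)V_{k-1}+hB-h\mathcal A\Big(V_{k-1}+\sum_{j<k}g_{k-j}V_j\Big)+E_k,\qquad\|E_k\|\le CK\sqrt\kappa\,\delta\|B\|.$$

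Expand $w/\big((1-w)\chi(w)\big)=\sum_{j\ge1}H_j(z)w^j$. Taking generating functions in an eigenbasis of $\mathcal A$ gives

$$\bar Z_K^0=\sum_{j=1}^KH_j(\mathcal A)(hB+E_{K-j}).$$

By Lemma 4.1(b) and Cauchy's estimates, $|H_j(z)|\le C\kappa(1+\eta\gamma)^{-j}$ on $[1/\kappa,1]$. Evaluation at $w=1$ gives $\sum_jH_j(z)=1/(hz)$, so $X=\sum_{j\ge1}H_j(\mathcal A)hB$. Hence

$$\|\tilde X-X\|\le C\big(\kappa^{3/2}(1+\eta\gamma)^{-K}+K\kappa^2\delta\big)\|B\|.$$

Since $L\ge\log\kappa$, this is at most $\varepsilon\|X\|$ for sufficiently large $C_1$.

*Ranks.* We have $\gamma K\le CL$, so Lemma 4.3 gives $\|v_k\|_2\le e^{CL}\|B\|$ on $\mathcal D_\psi^p$. The projectors $\Pi_k^\sigma$ are contractions in the $\sigma$-norm, and $0\le q_l\le1$. The polynomial sampled by $Z_k^{\sigma,l}$ therefore has $\sigma$-norm at most $\sum_{j<k}\|v_j\|_\sigma$.

It follows that the argument of $\mathcal T$ in line 2, and each block $(A^\sigma)^{1/2}(q_lZ_k^{\sigma,l}+V_k)$ arising in line 3, samples a polynomial bounded by $e^{CL}\|B\|$ on $\mathcal D_\psi^p$. Apply Lemma 2.1 with accuracy $\delta\|B\|/(d+1)$ and $\psi^{-1}=O(\log\kappa)$. Each of these matrices has an approximation of that accuracy with rank at most $(CL\log^2\kappa)^p$.

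The SVD truncation has the smallest admissible rank, and line 3 involves $d+1=O(\log\kappa)$ blocks. This proves the rank bounds. The bound on the work follows by summing the ranks of the $Y_k^\sigma$. □

**Remark 4.5.** A work bound of the form $\sqrt\kappa$ times logarithms can also be reached by interpolating independently computed solutions on a graded parameter grid. Theorem 4.4 shows that a recurrence whose ranks are chosen by SVD truncation alone achieves it too. The growth in Theorem 3.5 is therefore not a necessary price of acceleration.

## 5 Conclusions

Low-rank approximability of the solution does not control the cost of truncated CG. At tight tolerances and on fine grids, a system with a rank-one solution can make the ranks grow as fast as the polynomial degree permits, up to a constant. In the matrix format, the Richardson method does not have this defect, and Algorithm 1 avoids it while keeping the $\sqrt\kappa$ iteration count.

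These are worst-case results for fixed $p$. The constants have not been optimized, and we make no claim about the practical speed of Algorithm 1. Theorem 3.5 does not describe CG under loose truncation or after a rank cap has forced (8) to fail. The upper bounds rely on (3), so they do not cover truncation in the parameter modes of a hierarchical Tucker tensor. It remains open whether they extend to that format, and whether a number of memory terms independent of $\kappa$ suffices.

## References

[1] M. Bachmayr and W. Dahmen. Adaptive near-optimal rank tensor approximation for high-dimensional operator equations. *Found. Comput. Math.*, 15:839–898, 2015.

[2] M. Bachmayr and R. Schneider. Iterative methods based on soft thresholding of hierarchical tensors. *Found. Comput. Math.*, 17:1037–1083, 2017.

[3] C. Ballew, T. Trogdon, and H. Wilber. The Akhiezer iteration and inverse-free solvers for Sylvester matrix equations. arXiv:2503.17496, 2025.

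[4] T. Chen and T. Trogdon. Stability of the Lanczos algorithm on matrices with regular spectral distributions. arXiv:2302.14842, 2023.

[5] L. Hörmander. Oscillatory integrals and multipliers on $FL^p$. *Ark. Mat.*, 11:1–11, 1973.

[6] L. A. Knizhnerman. The simple Lanczos procedure: estimates of the error of the Gauss quadrature formula and their applications. *Comput. Math. Math. Phys.*, 36, 1996.

[7] D. Kressner, M. Plešinger, and C. Tobler. A preconditioned low-rank CG method for parameter-dependent Lyapunov matrix equations. *Numer. Linear Algebra Appl.*, 21(5):666–684, 2014.

[8] D. Kressner and C. Tobler. Low-rank tensor Krylov subspace methods for parametrized linear systems. Research Report 2010-16, Seminar for Applied Mathematics, ETH Zurich, 2010.

[9] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26(1):57–95, 2016.

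[10] J. Lungová and M. Plešinger. On bounds for rank growth of iterands in conjugate gradients for Lyapunov equation. arXiv:2609.39308, 2026.

[11] Yu. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, Boston, 2004.

[12] A. Oustaloup, F. Levron, B. Mathieu, and F. M. Nanot. Frequency-band complex noninteger differentiator: characterization and synthesis. *IEEE Trans. Circuits Syst. I*, 47(1):25–39, 2000.

[13] D. Palitta and P. Kürschner. On the convergence of Krylov methods with low-rank truncations. *Numer. Algorithms*, 88, 2021.

[14] V. Simoncini and Y. Hao. Analysis of the truncated conjugate gradient method for linear matrix equations. *SIAM J. Matrix Anal. Appl.*, 44(1):359–381, 2023.

[15] B. Sz.-Nagy and C. Foiaş. *Harmonic Analysis of Operators on Hilbert Space.* North-Holland, Amsterdam, 1970.
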